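\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Rp}{\mathbb R_{\geq0}}

\title{\LARGE \bf
An elementary proof of position-funnel tracking\\
for a flexible transmission system
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider a uniform torsional shaft that joins a motor of positive
inertia to a load subject to gravity, under the supervised
position-funnel controller of Hastir and Reis. For sufficiently regular
prescribed signals and compatible $\mathrm H^1$ initial states with
admissible initial errors, these authors showed that the closed loop
has exactly one global trajectory, and that the motor-angle error keeps
a uniform distance from the funnel boundary. We give a short,
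self-contained proof of their full result. Since waves need a positive
time to cross the shaft, the closed loop splits, one travel time after
another, into two scalar second-order ODEs. The Picard--Lindel\"of
theorem and one scalar estimate then take the place of semigroups,
passivity and maximally monotone operators.
\end{abstract}

\section{INTRODUCTION}

We revisit the tracking problem for a motor that turns a rigid load
through an elastic shaft. The shaft obeys a wave equation with constant
coefficients, both of its ends carry an inertia, and the load is pulled
by gravity. The motor torque is to be chosen, from measurements of the
motor angle $y$ and its velocity, so that $y$ follows a reference
$y_{\rm ref}$.

In funnel control, the required accuracy is specified in advance by a
positive function $\varphi$: the error $e=y-y_{\rm ref}$ has to satisfy
$\varphi(t)|e(t)|<1$ at all times. If this tube around the reference
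contains only admissible angles, then the motor operates safely.

The method goes back to \cite{IRS}. Systems of higher relative degree
are treated in \cite{Hackl,BLR}, and systems with bounded-input,
bounded-output stable infinite-dimensional internal dynamics in
\cite{BPS}. Hastir and Reis designed a supervised position controller
for linear passive systems in \cite{HRgeneral}, and proved its
feasibility for the nonlinear transmission in \cite[Prop.~1]{HR}. Their
proof transforms the state by means of a zero-output lifting, truncates
a singular term, and solves an evolution equation governed by a
maximally monotone operator. A resolvent estimate and a first-exit
argument then remove the truncation. These steps rest on the theory of
\cite{HRgeneral}.

Here we prove all conclusions of \cite[Prop.~1]{HR}, under slightly
weaker assumptions, without that theory. The key observation is that the
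shaft acts on the motor as a damper plus an incoming wave, and that this
wave is determined one travel time in advance. It therefore enters the
motor equation as a \emph{given continuous function}, and the funnel
analysis is that of a single rigid body. No energy estimate and no
stability property of the shaft or the load is needed.

The ingredients are known. Rewriting a wave equation as a delay system
by d'Alembert's formula is classical; see \cite{CK}, and \cite{FMRR} for
the control of a flexible rod. In funnel control, the closest use of
this viewpoint known to us is \cite{BGMR}, where a different controller
regulates the velocity at the far end of a drill string. Estimating the
error variables one after the other is the standard technique of
\cite{BLR}. The normalized error equation \eqref{eq:chi}, the uniform
margin it implies, and the reason why switching times cannot accumulate
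are taken from \cite{HRgeneral,HR}. Our contribution is to show that
these elementary tools suffice.

Section~\ref{sec:model} rewrites the model in terms of travelling waves.
Section~\ref{sec:tracking} states and proves the result, and
Section~\ref{sec:example} evaluates the funnel margin in an example.

\section{MODEL DESCRIPTION}\label{sec:model}

The torsional angle $q(t,x)$, $x\in[0,L]$, is governed by
\begin{align*}
\rho q_{tt}(t,x)&=kq_{xx}(t,x),\\
J_mq_{tt}(t,0)&=u(t)+kq_x(t,0)-d_mq_t(t,0),\\
J_lq_{tt}(t,L)&=-kq_x(t,L)-d_lq_t(t,L)-\kappa\sin q(t,L).
\end{align*}
All constants are positive. The shaft has inertia density $\rho$ and
rigidity $k$, the motor and the load have inertias $J_m,J_l$ and damping
coefficients $d_m,d_l$, and $\kappa$ is the amplitude of the
gravitational torque. The input $u$ is the motor torque, and the outputs
are $y=q(\cdot,0)$ and $y_v=\dot y$.

As in \cite{HR}, the state is
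\begin{align*}
\xi&=(z_1,z_2,p_m,p_l)^\top\\
&=\bigl(q_x,\ \rho q_t,\ J_mq_t(\cdot,0),\ J_lq_t(\cdot,L)\bigr)^\top,
\end{align*}
with values in $\mathcal X:=\mathrm L^2(0,L;\R^2)\times\R^2$. The load
angle is
\[
\theta_l(\xi,y):=y+\int_0^Lz_1(x)\,\mathrm dx,
\]
and the semilinear system of \cite{HR}, written row by row, is
\begin{subequations}\label{eq:plant}
\begin{align}
\dot z_1&=\rho^{-1}\partial_xz_2,\qquad
\dot z_2=k\,\partial_xz_1,\label{eq:shaft}\\
\dot p_m&=u+kz_1(\cdot,0)-d_mJ_m^{-1}p_m,\label{eq:pm}\\
\dot p_l&=-kz_1(\cdot,L)-d_lJ_l^{-1}p_l
          -\kappa\sin\theta_l(\xi,y),\label{eq:pl}\\
\dot y&=J_m^{-1}p_m.\label{eq:y}
\end{align}
\end{subequations}
The domain $D(A)$ of its linear part consists of all
$\xi\in\mathcal X$ with $z_1,z_2\in\mathrm H^1(0,L)$ and
\begin{equation}\label{eq:domain}
\rho^{-1}z_2(0)=J_m^{-1}p_m,\qquad \rho^{-1}z_2(L)=J_l^{-1}p_l.
\end{equation}

Fix $\xi_0\in D(A)$ and $y_0\in\R$. A \emph{trajectory} with input
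$u\in\mathrm L^\infty_{\rm loc}(\Rp)$ is a pair
$(\xi,y)\in\mathrm W^{1,\infty}_{\rm loc}(\Rp;\mathcal X\times\R)$ that
starts at $(\xi_0,y_0)$ and satisfies $\xi(t)\in D(A)$ and
\eqref{eq:plant} for almost every $t$. Throughout, ``loc'' means ``on
every interval $[0,T]$'', and functions are identified with their
continuous representatives when these exist.

We now pass to travelling waves. The wave speed, the impedance and the
travel time of the shaft are
\[
c:=\sqrt{k/\rho},\qquad Z:=\rho c,\qquad h:=L/c.
\]
We describe the state by the two end angles $y,\theta$ and the waves
$w_m,w_l$ that arrive at the motor and at the load:
\begin{subequations}\label{eq:change}
\begin{align}
(cz_2+kz_1)(t,x)&=w_m(t+x/c),\label{eq:left}\\
(cz_2-kz_1)(t,x)&=w_l(t+h-x/c),\label{eq:right}\\
p_m=J_m\dot y,\quad p_l&=J_l\dot\theta.\label{eq:momenta}
\end{align}
\end{subequations}
The corresponding equations, for $t\geq0$, are
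\begin{subequations}\label{eq:delay}
\begin{align}
J_m\ddot y+(d_m+Z)\dot y&=w_m+u,\label{eq:motor}\\
J_l\ddot\theta+(d_l+Z)\dot\theta&=w_l-\kappa\sin\theta,\label{eq:load}\\
w_l(t+h)&=2Z\dot y(t)-w_m(t),\label{eq:refl0}\\
w_m(t+h)&=2Z\dot\theta(t)-w_l(t).\label{eq:reflL}
\end{align}
\end{subequations}
Their initial data are $y(0)=y_0$, $\theta(0)=\theta_l(\xi_0,y_0)$, and
the values $\dot y(0),\dot\theta(0)$ and functions
$w_m,w_l\in\mathrm H^1(0,h)$ obtained from $\xi_0$ by setting $t=0$ in
\eqref{eq:change}.

\emph{We claim that \eqref{eq:change} is a one-to-one correspondence
between the trajectories of \eqref{eq:plant} and the solutions of this
initial value problem with $w_m,w_l\in\mathrm H^1_{\rm loc}(\Rp)$ and
$y,\theta\in\mathrm W^{2,\infty}_{\rm loc}(\Rp)$.}

Consider first the interior of the shaft. In terms of
$W_\pm:=cz_2\pm kz_1$, equation \eqref{eq:shaft} reads
$\dot W_\pm=\pm c\,\partial_xW_\pm$. If
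$w_m,w_l\in\mathrm H^1_{\rm loc}$, then
\eqref{eq:left}--\eqref{eq:right} define a solution. Since translation
is continuous in $\mathrm L^2$, it satisfies
\begin{equation}\label{eq:regularity}
z_1,z_2\in\mathrm C^1(\Rp;\mathrm L^2(0,L))
\cap\mathrm C(\Rp;\mathrm H^1(0,L)).
\end{equation}
Conversely, take a trajectory and $\psi\in\mathrm C_c^\infty(\R)$. On
the interval of times $t\geq0$ for which
$\operatorname{supp}\psi\subset(t,t+h)$, the locally Lipschitz function
\[
t\mapsto\int_0^LW_+(t,x)\psi(t+x/c)\,\mathrm dx
\]
is constant, because its derivative is almost everywhere
\[
c\int_0^L\partial_x\bigl(W_+(t,x)\psi(t+x/c)\bigr)\,\mathrm dx=0.
\]
Hence the functions $s\mapsto W_+(t,c(s-t))$ on the intervals $(t,t+h)$
agree on overlaps, and together they define a function $w_m$ with
\eqref{eq:left}. They are of class $\mathrm H^1$ for $t=0$ and for
almost every $t>0$, so $w_m\in\mathrm H^1_{\rm loc}(\Rp)$. The same
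argument for $W_-(t,L-x)$ gives $w_l$. The first identity in
\eqref{eq:momenta} is \eqref{eq:y}, and the second, with the prescribed
$\theta(0)$, defines $\theta$.

It remains to compare the equations at the endpoints, given
\eqref{eq:change}. Adding \eqref{eq:left} and \eqref{eq:right} yields
\begin{align*}
2Z\rho^{-1}z_2(t,0)&=w_m(t)+w_l(t+h),\\
2Z\rho^{-1}z_2(t,L)&=w_m(t+h)+w_l(t).
\end{align*}
Thus \eqref{eq:domain} at time $t$ is equivalent to
\eqref{eq:refl0}--\eqref{eq:reflL} at time $t$. By continuity, these
identities hold everywhere if they hold almost everywhere. In that case,
\begin{align*}
kz_1(t,0)&=w_m(t)-Z\dot y(t),\\
-kz_1(t,L)&=w_l(t)-Z\dot\theta(t),\\
\tfrac{\mathrm d}{\mathrm dt}\theta_l(\xi,y)
&=\dot y+\rho^{-1}\bigl(z_2(\cdot,L)-z_2(\cdot,0)\bigr)=\dot\theta.
\end{align*}
So $\theta_l(\xi,y)=\theta$, and \eqref{eq:pm}--\eqref{eq:pl} are the
same equations as \eqref{eq:motor}--\eqref{eq:load}. This proves the
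claim.

\section{SAFETY-CONSTRAINED POSITION TRACKING}\label{sec:tracking}

We recall the controller of \cite{HRgeneral,HR}. Given a reference
$y_{\rm ref}$, a funnel function $\varphi$ and an external input
$u_{\rm ext}$, put $e:=y-y_{\rm ref}$ and
\begin{subequations}\label{eq:controller}
\begin{align}
e_r&:=\dot e+\Bigl(\frac{\alpha}{1-\varphi^2e^2}
      +\frac{\dot\varphi}{\varphi}+\delta\Bigr)e,\label{eq:er}\\
\eta&:=\tau_f\varphi e_r,\\
u&=u_{\rm ext}-k_ae_r-\frac{\beta e_r}{1-\eta^2}.
\end{align}
\end{subequations}
A supervisor raises the gain $k_a$ by $\Delta k$, at rate $\nu$,
whenever $|\eta|$ reaches the level $r_a$. In formulas, $s_0:=0$ and
\begin{equation}\label{eq:supervisor}
\begin{aligned}
t_j&:=\inf\Bigl\{t>s_j:
\operatorname*{ess\,sup}_{(s_j,t)}|\eta|\geq r_a\Bigr\},\\
s_{j+1}&:=t_j+\Delta k/\nu,
\end{aligned}
\end{equation}
where the recursion stops if $t_j=\inf\emptyset=\infty$. The gain is
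continuous, starts at $k_{a,0}$, is constant on $[s_j,t_j)$, and has
slope $\nu$ on $[t_j,s_{j+1}]$. For continuous $\eta$, the time $t_j$ is
simply the first $t\geq s_j$ with $|\eta(t)|\geq r_a$.

A \emph{closed-loop trajectory} is a trajectory of \eqref{eq:plant},
together with its input and such a gain, for which $\varphi|e|<1$,
$|\eta|<1$ and \eqref{eq:controller} hold almost everywhere. We write
\[
\chi:=\varphi e,\qquad \gamma(s):=\frac{s}{1-s^2},
\]
and note that $\gamma:(-1,1)\to\R$ is an odd increasing bijection.

\begin{proposition}\label{prop:main}
Let $y_{\rm ref},\varphi\in\mathrm C^2(\Rp)\cap
\mathrm W^{1,\infty}(\Rp)$ with $\inf_{t\geq0}\varphi(t)>0$, let
$u_{\rm ext}\in\mathrm C(\Rp)$, and let
\[
\alpha,\beta,\delta,\tau_f,\Delta k,\nu>0,\qquad
r_a\in(0,1),\qquad k_{a,0}\geq0.
\]
Suppose that the initial errors determined by $\xi_0\in D(A)$ and
$y_0\in\R$ satisfy $|\chi(0)|<1$ and $|\eta(0)|<1$. Then there is
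exactly one closed-loop trajectory on $\Rp$, and it has the following
properties.
\begin{enumerate}
\item[(a)] $\xi\in\mathrm C^1(\Rp;\mathcal X)$, the functions $u$ and
$\eta$ are continuous, and $\xi(t)\in D(A)$, \eqref{eq:plant} and
\eqref{eq:controller} hold for every $t\geq0$.
\item[(b)] $\varphi(t)|e(t)|\leq\gamma^{-1}(G)<1$ for all $t\geq0$, where
\[
G:=\max\bigl\{|\gamma(\chi(0))|,\ (\alpha\tau_f)^{-1}\bigr\}.
\]
\item[(c)] $y\in\mathrm W^{1,\infty}(\Rp)$ and
$e,\dot e,e_r,y_v\in\mathrm L^\infty(\Rp)$.
\item[(d)] For each $T>0$ there is $\varepsilon_T>0$ with
$|\eta|\leq1-\varepsilon_T$ on $[0,T]$.
\item[(e)] $k_a$ is Lipschitz continuous, $0\leq\dot k_a\leq\nu$ almost
everywhere, and $0\leq k_a(t)\leq k_{a,0}+\nu t$.
\end{enumerate}
\end{proposition}

This contains \cite[Prop.~1]{HR}, which assumes
$y_{\rm ref},\varphi\in\mathrm W^{3,\infty}$,
$u_{\rm ext}\in\mathrm W^{2,\infty}$ and $|\eta(0)|<r_a$. The safety
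guarantee follows from (b): if
$y_{\min}\leq y_{\rm ref}-1/\varphi$ and
$y_{\rm ref}+1/\varphi\leq y_{\max}$, then $y_{\min}<y<y_{\max}$ on
$\Rp$.

The only existence result we use is the Picard--Lindel\"of theorem
\cite{Walter}, in the following form. Let
$\mathcal D\subset[0,T]\times\R^2$ be relatively open, let
$g:\mathcal D\to\R^2$ be continuous and locally Lipschitz in its second
argument, and let $(0,v_0)\in\mathcal D$. Then $\dot v=g(t,v)$,
$v(0)=v_0$, has a unique maximal solution. It is defined on all of
$[0,T]$ if its graph lies in a compact subset of $\mathcal D$, or if
$\mathcal D=[0,T]\times\R^2$ and $g$ is globally Lipschitz in $v$,
uniformly in $t$.

\begin{proof}
We first treat an arbitrary prescribed continuous gain
$k_a:\Rp\to\Rp$. The supervisor enters only in Step~4.

\emph{Step 1: A scalar estimate.}
Let $\zeta$ be a $\mathrm C^1$ function with values in $(-1,1)$ on an
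interval starting at $0$. Suppose that
\[
J\dot\zeta=f-\lambda\zeta-\mu\gamma(\zeta)
\]
with constants $J,\mu>0$ and functions $\lambda\geq0$ and $f$, where
$|f|\leq M$. Then
\[
J\zeta\dot\zeta\leq|\zeta|\bigl(M-\mu\gamma(|\zeta|)\bigr).
\]
So $|\zeta|$ decreases wherever $\gamma(|\zeta|)>M/\mu$, and therefore
\begin{equation}\label{eq:barrier}
\gamma(|\zeta(t)|)\leq\max\bigl\{\gamma(|\zeta(0)|),\ M/\mu\bigr\}
\end{equation}
on the whole interval.

\emph{Step 2: The motor.}
Let $T>0$ and $w_m\in\mathrm C([0,T])$ be given. We show that
\eqref{eq:motor} with the feedback \eqref{eq:controller} has a unique
solution on $[0,T]$ with the prescribed $y(0)$ and $\dot y(0)$.

Let $\mathcal D$ be the set of all $(t,y,\dot y)\in[0,T]\times\R^2$ at
which $|\chi|<1$ and $|\eta|<1$. It is relatively open, contains the
initial point, and is mapped homeomorphically onto
$[0,T]\times(-1,1)^2$ by $(t,y,\dot y)\mapsto(t,\chi,\eta)$. On
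$\mathcal D$, the feedback and its derivatives with respect to
$(y,\dot y)$ are continuous. Hence there is a unique maximal solution
$y\in\mathrm C^2$ in $\mathcal D$.

Multiplying \eqref{eq:er} by $\varphi$ gives
\begin{equation}\label{eq:chi}
\dot\chi=\tau_f^{-1}\eta-\delta\chi-\alpha\gamma(\chi).
\end{equation}
Since $|\eta|<1$, estimate \eqref{eq:barrier} yields
\begin{equation}\label{eq:chibound}
|\chi|\leq\gamma^{-1}(G),\qquad
|\dot\chi|\leq\tau_f^{-1}+\delta+\alpha G.
\end{equation}
Consequently,
\begin{equation}\label{eq:errors}
e=\frac{\chi}{\varphi},\qquad
\dot e=\frac{\dot\chi-\dot\varphi e}{\varphi},\qquad
e_r=\frac{\eta}{\tau_f\varphi},
\end{equation}
and with them $y$ and $\dot y$, are bounded by constants that do not
depend on $T$, $w_m$ or $k_a$.

Next we differentiate
$\eta=\tau_f(\varphi\dot e+\dot\varphi e+\delta\chi+\alpha\gamma(\chi))$.
Inserting \eqref{eq:motor} and
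$\tau_f\varphi(u-u_{\rm ext})=-k_a\eta-\beta\gamma(\eta)$, we obtain
\begin{equation}\label{eq:eta}
J_m\dot\eta=f-k_a\eta-\beta\gamma(\eta),
\end{equation}
where
\begin{align*}
f:={}&\tau_f\varphi\bigl(u_{\rm ext}+w_m-(d_m+Z)\dot y
      -J_m\ddot y_{\rm ref}\bigr)\\
&+\tau_fJ_m\bigl(2\dot\varphi\dot e+\ddot\varphi e
      +(\delta+\alpha\gamma'(\chi))\dot\chi\bigr).
\end{align*}
The given functions in this expression are continuous on $[0,T]$, and
the remaining terms are bounded by \eqref{eq:chibound} and
\eqref{eq:errors}. Thus $f$ is bounded, and \eqref{eq:barrier} applied
to \eqref{eq:eta} gives
\begin{equation}\label{eq:etabound}
|\eta|\leq1-\varepsilon_T\quad\text{for some }\varepsilon_T>0.
\end{equation}
By \eqref{eq:chibound} and \eqref{eq:etabound}, the solution stays in a
compact subset of $\mathcal D$, so it exists on $[0,T]$.

It is also unique among $\mathrm W^{2,\infty}$ functions that solve the
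equation almost everywhere. Indeed, such a function is a classical
solution until it first leaves $\mathcal D$. Until then it agrees with
$y$, so by continuity it never leaves $\mathcal D$.

\emph{Step 3: The shaft and the load.}
We solve \eqref{eq:delay} with the feedback \eqref{eq:controller} by the
method of steps. Suppose that $w_m,w_l\in\mathrm H^1(0,nh)$ have been
determined; for $n=1$ they are the initial data. Both are continuous on
$[0,nh]$. Step~2 therefore determines $y\in\mathrm C^2([0,nh])$, and the
globally Lipschitz equation \eqref{eq:load} determines
$\theta\in\mathrm C^2([0,nh])$. By uniqueness, these functions extend
those found at earlier stages.

Equations \eqref{eq:refl0}--\eqref{eq:reflL} for $t\in[(n-1)h,nh]$ now
determine $w_l$ and $w_m$ on $[nh,(n+1)h]$ as $\mathrm H^1$ functions.
There is no jump at $nh$, since these equations already hold at
$t=(n-1)h$: for $n=1$ because $\xi_0$ satisfies \eqref{eq:domain}, and
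for $n>1$ by the previous stage. Hence
$w_m,w_l\in\mathrm H^1(0,(n+1)h)$, and the induction continues.

Every stage is forced, so the delay system has exactly one solution on
$\Rp$. By Section~\ref{sec:model}, the system \eqref{eq:plant},
\eqref{eq:controller} with prescribed gain has exactly one trajectory.
Property (a) follows from \eqref{eq:regularity},
\eqref{eq:refl0}--\eqref{eq:reflL} and $y,\theta\in\mathrm C^2$.
Properties (b), (c) and (d) follow from \eqref{eq:chibound},
\eqref{eq:errors} and \eqref{eq:etabound}, respectively.

The dependence on the gain is causal. If two gains agree on $[0,t]$,
then the same induction on the intervals $[0,\min\{nh,t\}]$ shows that
their trajectories agree on $[0,t]$.

\emph{Step 4: The supervisor.}
A supervised gain is continuous and nonnegative. So every closed-loop
trajectory is the trajectory of Step~3 for its own gain, and it remains
to show that exactly one gain obeys \eqref{eq:supervisor}.

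Suppose that $s_j$ and the gain on $[0,s_j]$ have been determined, as is
the case for $j=0$. Extend this gain by the constant $k_a(s_j)$, and let
$\eta^{(j)}$ be the continuous function $\eta$ that Step~3 assigns to
it. By causality, every continuation has $\eta=\eta^{(j)}$ up to and
including the time at which its gain starts to rise. Hence
\eqref{eq:supervisor} holds if and only if
\[
t_j=\inf\bigl\{t\geq s_j:|\eta^{(j)}(t)|\geq r_a\bigr\}.
\]
This determines the gain on $\Rp$ if $t_j=\infty$, and on $[0,s_{j+1}]$
otherwise. Since $s_j\geq j\Delta k/\nu$, the recursion yields exactly
one gain on $\Rp$. It is piecewise affine with slopes $0$ and $\nu$,
which gives (e).
\end{proof}

The precise triggering convention plays no role in Step~4. Any rule that
selects $t_j\in[s_j,\infty]$ from the constant-gain continuation
$\eta^{(j)}$ defines a unique gain in the same way, and (a)--(e) hold
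for it.

\section{NUMERICAL EXAMPLE}\label{sec:example}

We evaluate the bound (b) for the data of \cite[Sec.~IV]{HR}; no new
simulation is involved. There $L=\rho=1$ and $k=20$, so each stage of
Step~3 advances time by $h=1/\sqrt{20}\approx0.224$. The controller has
$\alpha=1$ and $\tau_f=0.25$. For zero initial error this gives $G=4$,
and hence
\[
\varphi(t)|e(t)|\leq\gamma^{-1}(4)=\frac{\sqrt{65}-1}{8}<0.883,
\qquad t\geq0.
\]
The largest value reported for the simulation in \cite{HR} is $0.834$.

\section{CONCLUSION}

We have derived the tracking result of \cite{HR} from d'Alembert's
formula, the Picard--Lindel\"of theorem and two applications of one
scalar estimate. The argument uses the uniform one-dimensional shaft and
the positive end inertias, so it does not replace the theory of
\cite{HRgeneral} for general passive systems. As in \cite{HR}, the
safety guarantee concerns the motor angle only, and no time-uniform
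bounds on the torque, the gain or the shaft state are asserted.

\end{document}
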